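# When whitening hurts: variable selection thresholds for Matérn errors at random sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines the sample size that the whitened LASSO needs for sign recovery in a geostatistical model. The errors form a Matérn field with known covariance and no nugget, observed at $n$ uniform sites in a square of area $n$. The design has independent standard Gaussian entries, with $s$ active and $q$ inactive covariates. We assume that $(\log n)^{25}\le s=o(n)$ and that $q\to\infty$ at most polynomially in $n$. When the field is differentiable, the threshold is of order $sq^2/\log^2q$. Below this order, with probability tending to one, no value of the penalty recovers the signs, however large the coefficients are. For suitable penalties and large enough coefficients we obtain the limit of the recovery probability, and the unwhitened LASSO needs only $n\gg s\log q$. The threshold is also located for rough fields. The results follow from a criterion for general covariance matrices and an analysis of close pairs of sites.

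*Keywords:* LASSO, Sign Consistency, Geostatistics, Matérn Covariance

## 1. Introduction

The LASSO [1] is a standard way of selecting a few covariates among many. Its ability to find the right ones depends on the irrepresentable condition [2]. With independent Gaussian covariates and independent errors, about $2s\log q$ observations are needed to separate $s$ active covariates from $q$ inactive ones [3].

With georeferenced data the errors are dependent, and it is natural to whiten the model first. Gonella, Bourel and Bel [4], building on [5], establish sign consistency for this procedure and check their covariance conditions for autoregressive models on lattices. They suggest that the usual geostatistical covariance functions could be treated similarly. One of their conditions is that the inverse covariance matrix has bounded norm. It also appears in [5] and in the penalized likelihood theory of [6]. It fails for a continuous field observed at random sites, because some sites are very close to each other.

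Less is known without this condition. Oracle inequalities for autoregressive errors are given in [7]. It is pointed out in [8] that transforming the observations alters the irrepresentable condition, and that generalized least squares can make it worse. For heteroscedastic errors, [9] find the threshold of the unwhitened LASSO and leave the whitened one open. The polynomial lower bounds of [10] concern ill-conditioned covariates, whereas the covariates here are independent.

We show how far the conclusion of [4] extends to Matérn errors without nugget at uniform planar sites, with known covariance and independent Gaussian covariates. If $s$ and $q$ grow as powers of $n$, with $s=o(n)$, the answer depends on the smoothness $\nu$. For $\nu\le1$, sign consistency is attainable for all such powers. For $\nu>1$, it is attainable if and only if $n\gg sq^2/\log^2 q$. Whitening by the true covariance thus turns a logarithmic dependence on $q$ into an almost quadratic one.

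Section 2 states the results, section 3 gives an example and section 4 concludes. All proofs are in the supplementary material that follows.

## 2. Variable selection after whitening, the geostatistical case

Consider the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),$$
where the $n\times p$ matrix $X$ has independent $N(0,1)$ entries and is independent of $\varepsilon$. The vector $\beta$ is deterministic, its support $S$ has size $s$, and $q=p-s$. The whitened LASSO $\hat\beta(\lambda)$ minimizes
$$\tfrac12\|\Sigma^{-1/2}(Y-Xb)\|^2+\lambda\|b\|_1. \tag{1}$$
Almost surely it is unique for every $\lambda>0$ [11]. Put
$$\mathcal R(\lambda)=\{\operatorname{sign}\hat\beta(\lambda)=\operatorname{sign}\beta\},\qquad \mathcal R=\bigcup_{\lambda>0}\mathcal R(\lambda).$$
An upper bound on $P(\mathcal R)$ applies to every rule for choosing $\lambda$, including cross validation. We use two conditions, as $n\to\infty$:

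1. $(\log n)^{25}\le s=o(n)$, $q\to\infty$ and $\log q=O(\log n)$.
2. $\lambda$ is deterministic, $\lambda/(\sqrt n\log^2n)\to\infty$, and $n\min_{j\in S}|\beta_j|/(\lambda\sqrt{\log n})\to\infty$.

Condition 2 can be met whenever $\min_{j\in S}|\beta_j|\gg n^{-1/2}\log^{5/2}n$. The negative results do not use it.

For $\tau>0$ let $H_\tau=\tau(\Sigma+\tau I)^{-1}$. Its trace increases from $0$ to $n$. Define $\tau_*$ and $\kappa$ by
$$\operatorname{tr}H_{\tau_*}=s,\qquad 1+\kappa=\frac{s}{\operatorname{tr}H_{\tau_*}^2}. \tag{2}$$
Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 1** (Recovery probability for a general covariance). *Let $\Sigma$ be deterministic and positive definite, with $\kappa\ge1$. Assume condition 1 and put $\Lambda=2q\bar\Phi(\sqrt\kappa)$.*

*(i) Whatever the sizes of the nonzero coefficients, $P(\mathcal R)\le e^{-\Lambda/2}+o(1)$.*

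*(ii) If also condition 2 holds, $\operatorname{tr}\Sigma=O(n)$ and $\operatorname{tr}\Sigma^{-1}=o(\lambda^2/\log^3n)$, then $P(\mathcal R(\lambda))=e^{-\Lambda}+o(1)$.*

The transition therefore occurs at $\kappa\sim2\log q$. For $\Sigma=I$ we have $\kappa=n/s-1$, which gives the threshold of [3]. The quantity $1/\kappa$ is known in another context, as the variance term of minimum norm interpolation [12, 13]. Here it is the approximate variance of each entry in the irrepresentable condition. We derive it by Gaussian comparison [14], used as in [15].

### 2.1. Differentiable fields

From now on the sites $x_1,\dots,x_n$ are independent and uniform in a square of area $n$, and $\varepsilon_i=Z(x_i)$. The field $Z$ is centred and Gaussian, with Matérn covariance
$$K(x)=\int_{\mathbb R^2}e^{i\omega\cdot x}f(\omega)\,d\omega,\qquad f(\omega)\propto(\theta^2+|\omega|^2)^{-\nu-1},\qquad K(0)=1.$$
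The parameters $\theta,\nu>0$ are fixed. The sites, $Z$ and $X$ are independent, and $\Sigma_{ij}=K(x_i-x_j)$. The field is mean square differentiable exactly when $\nu>1$.

**Theorem 2** (Threshold for differentiable fields). *Let $\nu>1$ and assume condition 1. There is a constant $\gamma=\gamma(\nu,\theta)\in(0,\infty)$ such that the following holds with*
$$\Lambda_n=\gamma\,\frac{q\sqrt{s/n}}{\log(n/s)}.$$

*(i) Whatever the sizes of the nonzero coefficients, $P(\mathcal R)\le e^{-\Lambda_n/2}+o(1)$.*

*(ii) Under condition 2, $P(\mathcal R(\lambda))=e^{-\Lambda_n}+o(1)$.*

*In particular $P(\mathcal R)\to0$ if $n=o(sq^2/\log^2q)$. Under condition 2, the whitened LASSO is sign consistent if and only if $n/(sq^2/\log^2q)\to\infty$.*

Informally, two sites at distance $r$ create an eigenvalue of $\Sigma$ of order $r^2$, and about $nr^2$ pairs are that close. The large eigenvalues of $\Sigma^{-1}$ then behave like $n/k$, $k=1,2,\dots$ For such a spectrum $\kappa$ is close to $\log(n/s)$ instead of $n/s$.

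Since $\Lambda$ depends exponentially on $\kappa$, the proof has to find $\kappa$ up to an additive $o(1)$. It rests on a two-term expansion of $\operatorname{tr}(\Sigma+\tau I)^{-1}$. The passage from merging sites to derivatives is familiar from the flat limit of kernel matrices [16]. Close pairs also govern a spectral tail for Poisson point interactions [17].

### 2.2. Rough fields and the unwhitened LASSO

Define $k_\nu(t)$ for $\nu\le1$ by Table 1.

**Theorem 3** (Threshold for rough fields). *Let $\nu\le1$ and assume condition 1. If $k_\nu(n/s)/\log q\to0$, then $P(\mathcal R)\to0$. If $k_\nu(n/s)/\log q\to\infty$ and condition 2 holds, then $P(\mathcal R(\lambda))\to1$.*

| Smoothness | $k_\nu(t)$ | Critical order of $n/s$ |
|---|---|---|
| $\nu<1/2$ | $t$ | $\log q$ |
| $\nu=1/2$ | $t/\log t$ | $\log q\,\log\log q$ |
| $1/2<\nu<1$ | $t^{1/\nu-1}$ | $(\log q)^{\nu/(1-\nu)}$ |
| $\nu=1$ | $\log t\,\log\log t$ | $q^{\Theta(1/\log\log q)}$ |
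| $\nu>1$ | (Theorem 2) | $q^2/\log^2q$ |

Table 1: Observations per active covariate needed by the whitened LASSO.

The loss comes from the whitening, as the next statement shows.

**Proposition 4.** *Let $\nu>0$. In (1), replace $\Sigma$ by $I$, or by $\Sigma+\tau_1I$ with $\tau_1>0$ fixed, while the errors keep their law. Under conditions 1 and 2, this estimator is sign consistent as soon as $n/(s\log q)\to\infty$.*

## 3. Example: polynomial numbers of covariates

Take $s=\lceil n^a\rceil$ and $q=\lceil n^b\rceil$, with $0<a<1$ and $b>0$. Let the nonzero coefficients equal $1$ and let $\lambda=n^{3/4}$. Conditions 1 and 2 hold.

- The unwhitened LASSO is sign consistent for all $a$, $b$ and $\nu$.
- If $\nu\le1$, the whitened LASSO is sign consistent for all $a$ and $b$.
- If $\nu>1$, it is sign consistent when $a+2b\le1$. When $a+2b>1$, with probability tending to one, no point of its path has the right signs.

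The largest sparsity allowed in [4] corresponds to $a=1/4$. At that sparsity the method fails for differentiable errors as soon as $b>3/8$, which includes cases with fewer than $\sqrt n$ covariates.

## 4. Discussion and conclusion

In the model studied here, the sign consistency of [4] extends to rough Matérn fields at a cost that is subpolynomial in $q$. For differentiable fields it extends only to $n\gg sq^2/\log^2q$. This does not contradict [4], since below the threshold the whitened design violates the irrepresentable condition. Covariance estimation plays no part in the failure, and adding a fixed nugget to the whitening matrix removes it.

We have not treated estimated covariances, spatially dependent covariates, fixed domain asymptotics, or adaptive and thresholded versions of the LASSO. The powers of $\log n$ in conditions 1 and 2 have not been optimized.

## Supplementary material: proofs

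Positive constants $c,C,\delta$ may change from line to line. "With high probability" means with probability tending to one.

### A. Proofs of Theorem 1 and Proposition 4

Write $G=X_S$, $z=\operatorname{sign}\beta_S$, $Q=\Sigma^{-1}$ and
$$M=G'QG,\qquad v=QGM^{-1}z,\qquad R=Q-QGM^{-1}G'Q,\qquad w=R\varepsilon.$$
By the optimality conditions for (1), $\mathcal R(\lambda)$ holds if and only if
$$\operatorname{sign}(\beta_S+M^{-1}G'Q\varepsilon-\lambda M^{-1}z)=z \tag{3}$$
and
$$|X_j'(v+w/\lambda)|\le1\quad\text{for all }j\notin S. \tag{4}$$
The vector $v$ minimizes $u'\Sigma u$ subject to $G'u=z$. Also $0\preceq R\preceq Q$, $G'R=0$ and $R\Sigma R=R$. Hence $w\sim N(0,R)$ given $G$.

We use the convex Gaussian min-max theorem [14, Theorem 3] in the following form. Let $T\subset\mathbb R^n$ be compact, let $\zeta\in\mathbb R^s$, and let $g\in\mathbb R^n$ and $h\in\mathbb R^s$ be independent standard Gaussian vectors. Consider the events
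$$E=\{\exists u\in T:G'u=\zeta\},\qquad E_1=\{\exists u\in T:\big\|\,\|u\|h-\zeta\big\|\le g'u\}.$$
Then $P(E)\le2P(E_1)$, and if $T$ is convex, $P(E^c)\le2P(E_1^c)$. This is the theorem applied to $\min_{u\in T}\max_{\|y\|\le1}y'(G'u-\zeta)$, at a level decreasing to $0$.

**Lemma 5.** *If $\kappa\ge1$ and $s\to\infty$, then $\|v\|=\kappa^{-1/2}+O_P(s^{-1/4})$, and the cosine of the angle between $v$ and $w$ is $O_P(s^{-1/2})$.*

*Proof.* Write $\tau=\tau_*$, $H=H_\tau$ and $\kappa^{-1/2}=\tan\alpha$, with $0<\alpha\le\pi/4$. Then $\operatorname{tr}H^2=s\sin^2\alpha$. Take any $\eta\to0$ with $\eta\sqrt s\to\infty$.

If $\|B\|\le1$, the Gaussian Poincaré inequality gives $\|Bg\|=\|B\|_F+O_P(1)$. So, with high probability,
$$\frac{\|Hg\|}{\sqrt s}=\sin\alpha+O(\eta),\quad \frac{\|(H-H^2)^{1/2}g\|}{\sqrt s}=\cos\alpha+O(\eta),\quad \frac{g'Hg}{s}=1+O(\eta).$$
Likewise $\|h\|^2=s(1+O(\eta))$, and $\|xh-z\|^2=s(1+x^2)(1+O(\eta))$ uniformly in $x\ge0$. Since $I-H=\Sigma H/\tau$ and $H\Sigma H/\tau=H-H^2$, the Cauchy–Schwarz inequality gives, for all $u$,
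$$g'u\le\|Hg\|\,\|u\|+\|(H-H^2)^{1/2}g\|\,(u'\Sigma u/\tau)^{1/2}. \tag{5}$$

Let $u_0=tHg/(\sqrt s\cos\alpha)$ with $t\in[1,2]$. Then $g'u_0>0$ and
$$(g'u_0)^2-\big\|\,\|u_0\|h-z\big\|^2=s\,(t^2-1+O(\eta)),\qquad u_0'\Sigma u_0=\tau(t^2+O(\eta)).$$
Choose $t=1+C\eta$. With high probability, $E_1$ then holds for $\zeta=z$ and the convex set $T_0=\{u'\Sigma u\le\tau(1+C'\eta)\}$. So does $E$, and the minimality of $v$ gives $v\in T_0$.

Suppose $u\in T_0$ satisfies the inequality in $E_1$, and write $\|u\|=\tan\phi$. Multiplying (5) by $\cos\phi/\sqrt s$ gives $\cos(\phi-\alpha)\ge1-O(\eta)$. Apply the comparison to $T_0\cap\{|\arctan\|u\|-\alpha|\ge C''\sqrt\eta\}$. With high probability this set contains no solution of $G'u=z$, so $\|v\|=\tan\alpha+O(\sqrt\eta)$. As $\eta\sqrt s$ may diverge arbitrarily slowly, the first claim follows.

Next take $\zeta=0$ and $T=\{\|u\|=1,\ u'\Sigma u\le\tau/16\}$. On $T$, (5) gives $g'u\le\sqrt s\,(2^{-1/2}+1/4+o(1))<\|h\|$. So $T$ misses $\ker G'$ with high probability. A unit eigenvector $u$ of $R$ with eigenvalue $\mu>0$ lies in $\ker G'$ and satisfies $u'\Sigma u=1/\mu$. Hence $\|R\|\le16/\tau$.

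The matrix $Q-R$ has rank $s$, and $Q\succeq H/\tau$. By interlacing, $\tau\operatorname{tr}R$ is at least the sum of the $n-s$ smallest eigenvalues of $H$. This sum is at least $s-\sqrt{s\operatorname{tr}H^2}\ge s/4$. Therefore $\|R\|/\operatorname{tr}R\le64/s$.

Given $G$, we have $E(v'w)^2\le\|R\|\|v\|^2$, while $\|w\|^2$ has mean $\operatorname{tr}R$ and variance at most $2\|R\|\operatorname{tr}R$. The second claim follows. ∎

We also need an elementary fact. Let $a_n>0$ satisfy $a_n=\kappa^{-1/2}+o(\log^{-3/2}n)$. Then, for $k=1,2$,
$$(1-k\bar\Phi(1/a_n))^q=e^{-k\Lambda/2}+o(1). \tag{6}$$
Indeed, along indices where $\kappa\ge4\log q$, both sides tend to $1$. Along the others, $1/a_n-\sqrt\kappa=o(\log^{-1/2}n)$. The logarithmic derivative of $\bar\Phi$ at $x\ge0$ is $O(1+x)$, so $\bar\Phi(1/a_n)\sim\bar\Phi(\sqrt\kappa)$, and (6) follows.

*Proof of Theorem 1(i).* We may assume $\kappa<4\log q$, since otherwise $\Lambda\to0$. Given $(G,\varepsilon)$, the pairs $(X_j'v,X_j'w)$, $j\notin S$, are independent and Gaussian. By Lemma 5 their correlation is $\varrho=O_P(s^{-1/2})$.

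If some $j$ has $|X_j'v|>1$ and $(X_j'v)(X_j'w)\ge0$, then (4) fails for every $\lambda$. For one $j$, this has conditional probability
$$2\int_{1/\|v\|}^\infty\Phi\Big(\frac{\varrho x}{\sqrt{1-\varrho^2}}\Big)d\Phi(x)=(1+o_P(1))\,\bar\Phi(1/\|v\|),$$
because $|\varrho|(1+1/\|v\|)\to0$ in probability. Lemma 5 and (6) with $k=1$ conclude. ∎

*Proof of Theorem 1(ii).* Since $E\|w\|^2\le\operatorname{tr}Q$, we have $\|v+w/\lambda\|=\kappa^{-1/2}+o_P(\log^{-3/2}n)$. By (6) with $k=2$, event (4) has probability $e^{-\Lambda}+o(1)$.

It remains to check (3). At least $n/2$ eigenvalues of $Q$ are at least $n/(2\operatorname{tr}\Sigma)\ge c$. So $M$ dominates $c$ times an $s\times s$ Wishart matrix with at least $n/2$ degrees of freedom. As $s=o(n)$, we get $\|M^{-1}\|=O_P(1/n)$.

The law of $M$ is orthogonally invariant. Hence $M^{-1}z=az+bu$, where $|a|\le\|M^{-1}\|$, $|b|\le\sqrt s\|M^{-1}\|$, and $u$ is uniform on the unit sphere of $z^\perp$. This gives $\|M^{-1}z\|_\infty=O_P(\sqrt{\log n}/n)$. Given $G$, the vector $M^{-1}G'Q\varepsilon$ is $N(0,M^{-1})$, so its sup norm is $O_P(\sqrt{\log n/n})$. By condition 2, (3) holds with high probability. ∎

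*Proof of Proposition 4.* Let $Q$ now be the inverse of the matrix used for whitening. Conditions (3) and (4) keep their form. We have $\|Q\|=O(1)$ and $\operatorname{tr}Q^{-1}=O(n)$, so the bounds on $\|M^{-1}\|$ and $\|M^{-1}z\|_\infty$ still hold.

Moreover $\|v\|^2\le\|Q\|\,z'M^{-1}z=O_P(s/n)$ and $\|w\|\le\|Q\|\|\varepsilon\|=O_P(\sqrt n)$. Thus $\|v+w/\lambda\|=o_P(1/\sqrt{\log q})$, which gives (4). The vector $M^{-1}G'Q\varepsilon$ has a rotation invariant law and norm $O_P(\sqrt{s/n})$. Its sup norm is therefore $O_P(\sqrt{\log n/n})$, which gives (3). ∎

Below, Theorem 1 is applied conditionally on the sites. Its hypotheses need only be checked in probability, by passing to almost surely convergent subsequences.

### B. Proof of Theorem 2

Let $\|\cdot\|_K$ be the reproducing kernel norm of $K$. Its square is a constant multiple of $\int|\hat u|^2/f$, so it is equivalent to the norm of the Sobolev space $\mathcal H^{\nu+1}(\mathbb R^2)$. The standard variational formula (see [18]) reads
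$$y'(\Sigma+\tau I)^{-1}y=\min_u\Big\{\|u\|_K^2+\tau^{-1}\sum_i(y_i-u(x_i))^2\Big\}. \tag{7}$$
For $\tau=0$ the penalties are read as constraints. For $\nu>1$, first derivatives may be included among the observations. A change of variables gives
$$\|u(\cdot/\rho)\|_K\le C\rho^{-\nu}\|u\|_K\qquad(0<\rho\le1). \tag{8}$$

For a locally finite set $\mathcal Y\not\ni0$ and a unit vector $e$, define
$$P_\tau(\mathcal Y)=\inf_u\Big\{\|u\|_K^2+\tau^{-1}(1-u(0))^2+\tau^{-1}\sum_{y\in\mathcal Y}u(y)^2\Big\},$$
$$\Omega_e(\mathcal Y)=\inf\{\|u\|_K^2:\ u(0)=0,\ \partial_eu(0)=1,\ u=0\text{ on }\mathcal Y\}.$$
For finite $\mathcal Y$, $P_\tau$ is the diagonal entry at $0$ of $(\Sigma+\tau I)^{-1}$ for the sites $\{0\}\cup\mathcal Y$. Similarly, $1/\Omega_e$ is the variance of $\partial_eZ(0)$ given $Z$ at these sites. Both $P_\tau$ and $\Omega_e$ increase with $\mathcal Y$. Also $P_\tau\le\min(P_0,1/\tau)$ and $\Omega_e\ge c$.

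Let $B_\rho$ be the open disc of radius $\rho$ centred at $0$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and compactly supported in $B_1$. The next lemma is a uniform form of the screening effect [19], obtained from a standard commutator estimate.

**Lemma 6.** *For $\rho\ge1$, $\tau\ge0$ and all $\mathcal Y$, $P_\tau(\mathcal Y)\le(1+C/\rho)P_\tau(\mathcal Y\cap B_\rho)$. The same holds for $\Omega_e$.*

*Proof.* Let $\chi_\rho=\chi(\cdot/\rho)$ and $\mu=f^{-1/2}$. We have $|\mu(\omega+\zeta)/\mu(\omega)-1|\le C|\zeta|(1+|\zeta|)^\nu$. Writing $\mu(D)$ for the Fourier multiplier, Young's inequality gives
$$\|\mu(D)(\chi_\rho u)-\chi_\rho\,\mu(D)u\|_{L^2}\le C\|u\|_K\int|\hat\chi_\rho(\zeta)|\,|\zeta|(1+|\zeta|)^\nu d\zeta\le\frac C\rho\|u\|_K.$$
As $|\chi_\rho|\le1$, we get $\|\chi_\rho u\|_K\le(1+C/\rho)\|u\|_K$. The function $\chi_\rho u$ equals $u$ near $0$, is bounded in modulus by $|u|$, and vanishes outside $B_\rho$. Using it as a competitor proves the lemma. ∎

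Let $\Pi$ be a Poisson process of intensity one on the plane, with points $y_1,y_2,\dots$ ordered by norm. For $a=re$ with $0<r\le1$, put
$$I_\tau(a)=P_\tau(\Pi\cup\{a\})\,\mathbf 1\{|y_1|\ge r\},\qquad J_\tau(a)=\frac1{r^2/\Omega_e(\Pi)+2\tau}.$$
By isotropy, the law of $\Omega=\Omega_e(\Pi)$ does not depend on $e$.

**Lemma 7.** *There is $\eta\in(0,1)$ such that $E\Omega^{1+\eta}<\infty$ and, for $0\le\tau\le1$, the $L^{1+\eta}$ norms of $I_\tau(a)$ and $J_\tau(a)$ are at most $C/(r^2+\tau)$.*

*Proof.* Let $m=\lceil\nu\rceil\ge2$, $\rho_j=\min(|y_j|,1)$, $\rho=\rho_m$ and $\ell_y(x)=1-x\cdot y/|y|^2$. Let $\phi$ be the angle between $e$ and $y_1$. For a polynomial $\mathsf p$ of degree at most two, set
$$u=\mathsf p\;\chi(\cdot/\rho)\prod_{j=2}^{m-1}\ell_{y_j}.$$
This function vanishes at $y_j$ for all $j\ge2$. On $B_\rho$ we have $|\ell_{y_j}|\le2\rho/\rho_j$ for $j\le m$. By (8) and the equivalence of norms on polynomials of bounded degree,
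$$\|u\|_K\le C\rho^{-1}\sup_{B_\rho}|\mathsf p|\ \prod_{j=2}^m\rho_j^{-1}.$$

To bound $I_0(a)$ we may assume $r\le\rho_1$, and we need $\mathsf p(0)=1$ and $\mathsf p(a)=\mathsf p(y_1)=0$. The affine solution has slope at most $2/(r|\sin\phi|)$, so it is bounded on $B_\rho$ by $3\rho/(r|\sin\phi|)$. The solution $\ell_a\ell_{y_1}$ is bounded by $4\rho/(r\rho_1)$.

To bound $\Omega$ we need $\mathsf p(0)=\mathsf p(y_1)=0$ and $\partial_e\mathsf p(0)=1$. The linear solution is bounded by $\rho/|\sin\phi|$, and the solution $(x\cdot e)\ell_{y_1}$ by $2\rho/\rho_1$.

Taking the better choice each time,
$$r^2I_0(a)+\Omega\le C\Gamma^2,\qquad \Gamma^{-1}=\max(|\sin\phi|,\rho_1)\prod_{j=2}^m\rho_j.$$
Let $k=2+1/(2m)$. The angle $\phi$ is uniform and independent of the radii, and $\rho_1\le\prod_{j\le m}\rho_j^{1/m}$. Hence
$$E\Gamma^k\le CE\Big[\rho_1\prod_{j=1}^m\rho_j^{-k}\Big]\le CE\prod_{y\in\Pi\cap B_1}|y|^{1/m-k}=C\exp\int_{B_1}(|y|^{1/m-k}-1)\,dy.$$
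This is finite because $k-1/m<2$. Take $\eta=1/(4m)$, and use $I_\tau\le\min(I_0,1/\tau)$ and $J_\tau\le\min(\Omega/r^2,1/\tau)$. ∎

For small $\epsilon>0$, let $\mathcal G_\epsilon$ be the event that the points of $\{0\}\cup(\Pi\cap B_{1/\epsilon})$ are at mutual distances at least $\epsilon^2$. Counting pairs gives $P(\mathcal G_\epsilon^c)\le C\epsilon^2$.

**Lemma 8.** *There is $N$ such that, for small $\epsilon$, the following hold on $\mathcal G_\epsilon$.*

*(a) If $\tau\le\epsilon^N$, then $P_\tau(\Pi)=(1+O(\epsilon))P_0(\Pi)$.*

*(b) If $\tau\ge0$ and $r^2+\tau\le\epsilon^N$, then $I_\tau(a)=(1+O(\epsilon))J_\tau(a)$.*

*Proof.* By Lemma 6 we may replace $\Pi$ by $\mathcal Y=\Pi\cap B_{1/\epsilon}$, which has $O(\epsilon^{-6})$ points. Let $V$ be the covariance matrix of $(\partial_eZ(0),Z(0),(Z(y))_{y\in\mathcal Y})$. Use the competitors $(x\cdot e)\chi(x/\epsilon^2)$ and $\chi((x-y)/\epsilon^2)$, for $y\in\mathcal Y\cup\{0\}$. By (8), the diagonal entries of $V^{-1}$ are $O(\epsilon^{-4\nu})$. So $\|V^{-1}\|\le C\epsilon^{-4\nu-6}$, and (a) follows for large $N$.

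For (b), the indicator in $I_\tau$ equals one if $N\ge4$. Let $\tilde Z$ be $Z$ observed with independent noise of variance $\tau$. The vector
$$\Big(\frac{\tilde Z(a)-\tilde Z(0)}r,\ \frac{\tilde Z(a)+\tilde Z(0)}2,\ (\tilde Z(y))_{y\in\mathcal Y}\Big)$$
has covariance $V_1+\Delta$, where $V_1=V+(2\tau/r^2)e_1e_1'$ and $e_1,e_2,\dots$ are the coordinate vectors.

Fix $0<b<\min(1,\nu-1)$. Since $\int|\omega|^{2+2b}f<\infty$, the quotient $(Z(a)-Z(0))/r$ is within $O(r^b)$ of $\partial_eZ(0)$ in $L^2$. Thus $\|\Delta\|\le C\epsilon^{-6}r^b+\tau$, and $\|\Delta\|\,\|V^{-1}\|\le\epsilon$ for large $N$.

Changing coordinates, with $d=-e_1/r+e_2/2$,
$$P_\tau(\mathcal Y\cup\{a\})=d'(V_1+\Delta)^{-1}d=(1+O(\epsilon))\,d'V_1^{-1}d.$$
The Sherman–Morrison formula gives
$$r^{-2}(V_1^{-1})_{11}=\frac1{r^2/\Omega_e(\mathcal Y)+2\tau}\ge c\epsilon^{-N}.$$
For large $N$, the entry $(V_1^{-1})_{22}\le\|V^{-1}\|$ is at most $\epsilon^2$ times this quantity. The triangle inequality for the norm defined by $V_1^{-1}$ proves (b). ∎

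**Lemma 9.** *Let $\Psi(\tau)=EP_\tau(\Pi)$ and $A=\pi E\Omega\in(0,\infty)$. There are $A'\in\mathbb R$ and $\delta>0$ such that*
$$\Psi(\tau)=A\log(1/\tau)+A'+O(\tau^\delta)\qquad(0<\tau\le1).$$

*Proof.* Take $\epsilon=(r^2+\tau)^{1/N}$. Use Lemma 8(b) on $\mathcal G_\epsilon$, and Hölder's inequality with Lemma 7 on its complement. For some $\delta\in(0,1)$ this gives
$$E|I_\tau(a)-J_\tau(a)|\le C(r^2+\tau)^{\delta-1}\le Cr^{2\delta-2}\qquad(0\le\tau\le1). \tag{9}$$
When $\epsilon$ is not small, Lemma 7 alone gives (9). Hence
$$D(\tau)=E[P_\tau(\Pi);|y_1|>1]+\int_{B_1}E(I_\tau-J_\tau)(a)\,da$$
is finite on $[0,1]$. Here we use that $P_0(\Pi)\le Cb^{-2\nu}$ when $|y_1|>b$ and $b\le1$, by (8).

By the Mecke formula, integrating $EI_\tau$ over a centred annulus in $B_1$ gives the expectation of $P_\tau(\Pi)$ on the event that $y_1$ lies in it. So $\Psi(\tau)=D(\tau)+\int_{B_1}EJ_\tau$ for $\tau>0$. With (9), it also gives, for $0<b\le1$ and $0\le\tau\le1$,
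$$D(\tau)=E[P_\tau(\Pi);|y_1|>b]-\int_{B_1\setminus B_b}EJ_\tau(a)\,da+O(b^{2\delta}).$$
Compare this with the same expression at $\tau=0$. By Lemma 8(a), the first term changes by $O(b^{-2\nu}\tau^{1/N})$. Since $0\le J_0-J_\tau\le(2\tau)^\eta J_0^{1+\eta}$, the second changes by $O(b^{-2-2\eta}\tau^\eta)$. Taking for $b$ a small power of $\tau$ gives $D(\tau)=D(0)+O(\tau^\delta)$, with a new $\delta$.

Finally,
$$\int_{B_1}EJ_\tau=\pi E\Big[\Omega\log\Big(1+\frac1{2\tau\Omega}\Big)\Big]=A\log\frac1\tau-\pi E[\Omega\log(2\Omega)]+O(\tau^\eta),$$
by Lemma 7 and the bound $\log(1+x)\le Cx^\eta$. ∎

We return to the $n$ sites and put $F(\tau)=n^{-1}\operatorname{tr}(\Sigma+\tau I)^{-1}$.

**Lemma 10.** *With high probability, for all $\tau\in[n^{-1}\log^{21}n,1]$,*
$$|F(\tau)-A\log(1/\tau)-A'|\le C(\tau^\delta+\log^{-3}n).$$
*Moreover $\operatorname{tr}\Sigma^{-1}=O_P(n\log n)$.*

*Proof.* Let $\mathcal D_t$ be the centred square of area $t$. Let $t_*$ be the area at which it first contains $n+1$ points of $\Pi$. The $n$ interior points, dilated by $\sqrt{n/t_*}$, have the law of the sites. With high probability $|t_*-n|\le n^{2/3}/2$. The dilation then multiplies the spectral density by $1+O(n^{-1/3})$, uniformly in $\omega$. It changes $F(\tau)$ by a factor of the same form.

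Put $\rho=\log^4n$ and
$$U_t=\sum_{x\in\Pi\cap\mathcal D_t}P_\tau\big(((\Pi\setminus\{x\})-x)\cap B_\rho\big).$$
On the above event, monotonicity and Lemma 6 give, for all $\tau$,
$$(1-C/\rho)\,U_{n-n^{2/3}}\le nF(\tau)\le(1+C/\rho)\,U_{n+n^{2/3}}. \tag{10}$$
The Mecke formula and Lemma 6 give $EU_t=t\Psi(\tau)(1+O(1/\rho))$.

Split $U_t$ over unit cells. Each contribution $U$ is independent of all but $O(\rho^2)$ others. It is at most $N_0/\tau$, where $N_0$ is the number of points in its cell. For $\tau\ge1/n$,
$$EU^2\le\tau^{-1}(\log n)\,EU+\tau^{-2}E[N_0^2;N_0>\log n]\le C\tau^{-1}\log^2n.$$
So $\operatorname{Var}(U_t/n)\le C\log^{10}n/(n\tau)$ for $t\le2n$. In the stated range of $\tau$, a deviation of $U_t/n$ by $\log^{-3}n$ has probability $O(\log^{-5}n)$.

Take a union bound over a geometric grid of ratio $1+\log^{-3}n$, which has $O(\log^4n)$ points. Lemma 9 and (10) give the first claim on the grid. It extends to the interval because $F$ is decreasing.

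By (10) and Markov's inequality, $nF(n^{-2})=O_P(n\log n)$. An eigenvalue of $\Sigma$ below $n^{-2}$ would contribute at least $n^2/2$ to this trace. With high probability there is none, and then $\operatorname{tr}\Sigma^{-1}\le2nF(n^{-2})$. ∎

*Proof of Theorem 2.* Let $L=\log(n/s)\to\infty$. The function $\tau F(\tau)$ is increasing and equals $s/n$ at $\tau_*$. Evaluating it at fixed multiples of $s/(AnL)$ by Lemma 10 gives
$$\tau_*=(1+o_P(1))\frac{s}{AnL}.$$
Let $h=(\tau_*^\delta+\log^{-3}n)^{1/2}$. Since $F$ is convex, $F'(\tau_*)$ lies between the difference quotients at $(1\pm h)\tau_*$. By Lemma 10, $-\tau_*F'(\tau_*)=A+O(h)$ with high probability.

Now $\operatorname{tr}H_\tau^2=-n\tau^2F'(\tau)$, and $h\log(1/\tau_*)\to0$ in probability. So (2) yields
$$\kappa=\frac{F(\tau_*)}{-\tau_*F'(\tau_*)}-1=L+\log L+\log A+\frac{A'}A-1+o_P(1).$$
Since $2\bar\Phi(x)\sim\sqrt{2/\pi}\,e^{-x^2/2}/x$, we obtain $\Lambda=(1+o_P(1))\Lambda_n$, with
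$$\gamma=\sqrt{\frac2{\pi A}}\;e^{(1-A'/A)/2}.$$
We have $\operatorname{tr}\Sigma=n$, and Lemma 10 bounds $\operatorname{tr}\Sigma^{-1}$. Theorem 1 therefore gives (i) and (ii). The last assertions follow because $\sqrt t\log t$ is of order $q$ exactly when $t$ is of order $q^2/\log^2q$. ∎

### C. Proof of Theorem 3

Let $\psi(r)=r^{2\nu}$ if $\nu<1$, and $\psi(r)=r^2(1+\log(1/r))$ if $\nu=1$. The spectral representation gives $1-K(x)\le C\psi(|x|)$ for $|x|\le1$. Put
$$j_k(\tau)=\int_0^1\min(1,\tau/\psi(r))^k\,r\,dr.$$
As $\tau\to0$, $j_1$ is of order $\tau$ if $\nu<1$, and of order $\tau\log\log(1/\tau)$ if $\nu=1$. In the first four rows of Table 1, $j_2$ is respectively of order $\tau^2$, $\tau^2\log(1/\tau)$, $\tau^{1/\nu}$ and $\tau/\log(1/\tau)$. Thus $j_1/j_2\asymp k_\nu(1/\tau)$.

**Lemma 11.** *For $k=1,2$ and large $n$, $E\operatorname{tr}H_\tau^k\asymp nj_k(\tau)$, uniformly in $0<\tau\le1$.*

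*Proof.* *Lower bound.* Consider the pairs of sites at distance $r\le1$ with no third site within distance $1$ of either. They are disjoint, so the vectors $b=(e_i-e_j)/\sqrt2$ are orthonormal. By Jensen's inequality,
$$b'H_\tau^kb\ge\Big(\frac\tau{\tau+b'\Sigma b}\Big)^k\ge c\min(1,\tau/\psi(r))^k.$$
The mean number of these pairs with distance in $dr$ is at least $cnr\,dr$. Summing proves the lower bound.

*Upper bound.* If $\Sigma^{-1}\preceq C\operatorname{diag}(d_i)$, monotonicity of eigenvalues gives $\operatorname{tr}H_\tau^k\le C\sum_i\min(1,\tau d_i)^k$. Let $r_i\le r_i'$ be the distances from $x_i$ to its two nearest sites, each capped at $1$. On $(0,1)$ the density of $r_i$ is at most $2\pi r$.

For $\nu<1$, take $u=\sum_iy_i\,\chi(2(\cdot-x_i)/r_i)$ in (7). The supports are disjoint, so
$$\|u\|_{\mathcal H^1}^2\le C\sum_i y_i^2,\qquad \|u\|^2_{\mathcal H^2}\le C\sum_i y_i^2r_i^{-2}.$$
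Interpolating the linear map $y\mapsto u$ gives $\|u\|_K^2\le C\sum y_i^2r_i^{-2\nu}$. We may take $d_i=1/\psi(r_i)$, and the bound follows.

For $\nu=1$, put $l_i=\log(r_i'/r_i)$ and $d_i=1/(r_i^2(1+l_i))$. If $l_i\le1$, let $u_i=\chi((\cdot-x_i)/r_i)$. Otherwise let $x_i+a$ be the site nearest to $x_i$, and let
$$u_i(x_i+x)=\Big(1-\frac{x\cdot a}{|a|^2}\Big)\chi_1\Big(\frac{\log(|x|/r_i)}{l_i}\Big),$$
where $\chi_1$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The second derivatives of this function are $O(1/(r_il_i|x|))$ for $r_i\le|x|\le r_i'$, and vanish elsewhere.

In both cases $u_i(x_j)=\mathbf 1\{i=j\}$, and Poincaré's inequality gives $\|u_i\|_{\mathcal H^2}^2\le Cd_i$. The open discs with centres $x_i$ and radii $r_i'$ cover each point at most $12$ times, by the cone argument of [20]. Indeed, among three sites in a sector of angle $\pi/3$, the farthest from the apex is at least as close to the other two as to the apex. Hence $\|\sum y_iu_i\|_K^2\le C\sum d_iy_i^2$.

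If $r_i'\ge\sqrt{r_i}$, then $d_i\le2/\psi(r_i)$. The opposite case contributes to $E\min(1,\tau d_i)^k$ at most $C\int_0^1\min(1,\tau/r^2)^kr^2dr$. This is $O(\tau)$ for $k=1$ and $O(\tau^{3/2})$ for $k=2$, hence $O(j_k(\tau))$. ∎

*Proof of Theorem 3.* By interlacing, moving one site changes $\operatorname{tr}H_\tau^k$ by at most $1$. The Efron–Stein inequality gives a variance $O(n)$. Since $j_k(\tau)\ge c\tau^2$, for deterministic $\tau\in[n^{-1/5},1]$ we have
$$\operatorname{tr}H_\tau^k\ge cnj_k(\tau)\quad\text{with high probability}. \tag{11}$$
For $k=1$ this extends to $\tau\in[n^{-2},n^{-1/5}]$. Indeed $\operatorname{tr}H_\tau/\tau$ is decreasing, and $j_1(\tau)/\tau$ varies by a bounded factor on that interval.

Let $t=n/s$. Put $\tau_0=1/t$ if $\nu<1$, and $\tau_0=1/(t\log\log t)$ if $\nu=1$. Then $nj_1(\tau_0)\asymp s$. By (11) and Markov's inequality, $\tau_*/\tau_0$ and $\tau_0/\tau_*$ are $O_P(1)$.

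Multiplying $\tau$ by $b\ge1$ multiplies $\operatorname{tr}H_\tau^2$ by a factor in $[1,b^2]$. So (2), Lemma 11 and Markov's inequality give
$$k_\nu(t)/(1+\kappa)=O_P(1).$$
In particular $\kappa\to\infty$ in probability. Lemma 11 at $\tau=n^{-2}$ gives $\operatorname{tr}\Sigma^{-1}=O_P(n\log n)$, as in the proof of Lemma 10.

If $k_\nu(t)/\log q\to\infty$, then $\Lambda\to0$ in probability, and Theorem 1(ii) applies.

If $k_\nu(t)/\log q\to0$, then $t=n^{o(1)}$, so (11) holds at $\tau_0$ with $k=2$. It gives $\kappa=O_P(k_\nu(t))=o_P(\log q)$. Hence $\Lambda\to\infty$ in probability, and Theorem 1(i) applies. ∎
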